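# An elementary proof of a corrected rate theorem for functional single-index k-nearest neighbor relative error regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** Alshahrani and Bouabsa stated an almost complete convergence rate for the k-nearest neighbor (k-NN) relative error estimator in a functional single-index model, for quasi-associated data with exponentially decaying covariances. We derive this rate from one elementary moment computation and a rounding of the random radius to a grid. The printed statement needs repair. Its undefined exponent $d$ must be at most 1, and we add two conditions on the small-ball function: it is not slowly varying, and it is Hölder continuous near zero if the kernel jumps at the end of its support. Counterexamples show that the statement is false if any one of these three restrictions is omitted. Our other hypotheses are weaker than the original ones, and our stochastic term is smaller by a factor $\sqrt{\log n}$.

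**Keywords:** functional single-index model; relative error regression; k-nearest neighbors; quasi-association; moment method

**Mathematics Subject Classification:** 62G08, 62G20, 60F15

## 1. Introduction

In functional regression the covariate is a curve, and small-ball probabilities measure how much data lies near a given point [1]. The single-index model lets the covariate act through one linear projection [2]. When prediction errors are measured relative to the response, the best predictor is a ratio of two conditional inverse moments [3], which can be estimated by local averaging [4].

The k-NN method takes the distance to the $k$th closest observation as its bandwidth. Burba et al. [5] studied it for functional data, and Almanjahie et al. [6] treated relative error regression. The bandwidth depends on the whole sample, so results for deterministic bandwidths do not apply directly.

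Quasi-association [7, 8] describes dependence through covariances of Lipschitz functions. Relative error kernel regression under association-type dependence appears in [9]. Bouzebda et al. studied ordinary single-index regression for quasi-associated curves, with kernel [10] and k-NN [11] smoothing.

The closest work is that of Alshahrani and Bouabsa [12]. Their main result, Theorem 3.4, asserts in the notation below that

$$
\widehat r_{k,\theta}(z)-r_\theta(z)=O\big(\phi^{-1}(k/n)^\alpha\big)+O_{a.co.}\Big(\sqrt{n^\gamma\log n/k^{d}}\Big). \tag{1.1}
$$

Their argument first treats a deterministic bandwidth. It then passes to the random radius through the bracketing lemma of [5] and an asymptotic formula for kernel moments. Concentration is imported from the exponential inequalities of [13, 14]. Other recent results concern different settings: k-NN radii under strong mixing [15], and spatial regression with errors independent of the covariates [16].

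We give a short, self-contained proof of (1.1). One lemma, proved by expanding an even power, controls polynomially many local sums at once. We apply it on a fine grid of radii and round the random radius to that grid.

The statement in [12] cannot be proved exactly as printed, because $d$ is never defined and the kernel assumption is inconsistent. We prove (1.1) for $d=1$, hence for $0<d\le1$, under both natural readings of the kernel assumption. We require that the small-ball function is not slowly varying and, for kernels with a jump, that it is Hölder continuous near zero. Proposition 3.2 shows that none of these restrictions can be omitted. It plays no part in the proof of the rate.

The ingredients are classical. Even moments were used for weakly dependent kernel estimators by Doukhan and Louhichi [17] and by Ragache and Wintenberger [18]. Splitting a sum into residue classes appears in Hoeffding [19]. Handling a random bandwidth by a uniform bound is the idea of Einmahl and Mason [20], developed for functional k-NN estimators in [21, 22]. Our contribution is the short combination of these ideas, together with the counterexamples.

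We write $U_n=O_{a.co.}(u_n)$ if $\sum_n\mathbb P(|U_n|>Cu_n)<\infty$ for some $C$.

Section 2 defines the estimator and Section 3 states the results. Section 4 states the lemma, and Section 5 contains the proofs. Sections 6 and 7 discuss the scope of the argument and conclude.

## 2. Model and estimator

Let $H$ be a separable real Hilbert space with orthonormal basis $(e_p)$. The pairs $(Z_i,W_i)\in H\times\mathbb R$, $i\ge1$, all have the law of $(Z,W)$, and $W\ne0$ almost surely. Stationarity is not assumed.

### 2.1. Quasi-association

Put $Z_i^0=W_i$ and $Z_i^p=\langle Z_i,e_p\rangle$ for $p\ge1$. Lipschitz constants refer to the $\ell^1$ norm.

**Definition 2.1.** *The sequence $(Z_i,W_i)$ is quasi-associated if, for every $q$, all disjoint finite sets $I,J$, and all bounded Lipschitz functions $f_1$ of $(Z_i^p)_{i\in I,\,p\le q}$ and $f_2$ of $(Z_j^p)_{j\in J,\,p\le q}$,*

$$
|\operatorname{Cov}(f_1,f_2)|\le \operatorname{Lip}(f_1)\operatorname{Lip}(f_2)\sum_{i\in I}\sum_{j\in J}\sum_{p,p'=0}^{q}|\operatorname{Cov}(Z_i^p,Z_j^{p'})|.
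$$

We set $\lambda_{i,j}=\sum_{p,p'\ge0}|\operatorname{Cov}(Z_i^p,Z_j^{p'})|$.

### 2.2. Single-index model and semi metric

Fix $\theta,z\in H$, and write

$$
D_i=|\langle\theta,z-Z_i\rangle|,\qquad D=|\langle\theta,z-Z\rangle|,\qquad G(t)=\mathbb P(D\le t).
$$

The relative error regression function $r_\theta=r(\langle\theta,\cdot\rangle)$ satisfies

$$
r_\theta(Z)=\frac{\mathbb E(W^{-1}\mid Z)}{\mathbb E(W^{-2}\mid Z)}. \tag{2.1}
$$

This is the target used in the proofs of [12], although Eq. (2.2) there uses the same symbol for the conditional mean.

### 2.3. The k-NN estimator

Let $T$ be the $k$th smallest of $D_1,\dots,D_n$. For a kernel $L$, define

$$
\widehat r_{k,\theta}(z)=\frac{S_1}{S_2},\qquad S_l=\sum_{i=1}^nW_i^{-l}L(D_i/T),
$$

with the value $0$ if $T=0$ or $S_2=0$. The kernel is evaluated at the distance $D_i$, as in [12, Eq. (6.3)]. The absolute value is missing from [12, Eq. (2.4)].

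## 3. Assumptions and main results

### 3.1. The k-NN estimator: almost complete convergence

The first five assumptions are taken from [12], in weakened form.

**(B1)** $L$ is Lipschitz on $[0,1]$, positive on $[0,1)$, and zero on $(1,\infty)$.

**(B2)** The sequence is quasi-associated, and $\lambda_{i,j}\le Ce^{-a|i-j|}$ for $i\ne j$, where $a>0$.

**(B3)** $|r_\theta(y)-r_\theta(z)|\le C|\langle\theta,y-z\rangle|^\alpha$ for $y\in H$, where $\alpha>0$.

**(B4)** $\mathbb E\exp(W^{-2})<\infty$, and $\mathbb E(W^2\mid Z)\le C$ almost surely on $\{D\le t_0\}$ for some $t_0>0$.

**(B5)** There is a positive function $\phi$, invertible near zero, such that $\phi$ and $\phi^{-1}$ tend to zero at zero and, as $t\downarrow0$,

$$
\frac{G(t)}{\phi(t)}\to\mathcal L\in(0,\infty),\qquad \frac{\phi(\mu t)}{\phi(t)}\to\zeta_0(\mu)<\infty\quad\text{for every }\mu>0.
$$

The next two are the added conditions.

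**(N1)** $\zeta_0$ is not identically 1.

**(N2)** Either $L(1)=0$, or $G$ is Hölder continuous of some order $\beta>0$ on some interval $[0,t_0]$.

**Theorem 3.1.** *Assume (B1)–(B5), (N1) and (N2). Let $\gamma\in(0,1)$, and suppose that $k=k_n$ satisfies $k/n\to0$ and $k\ge n^\gamma$ for large $n$. There is a constant $C$ such that, for every $A>0$,*

$$
\mathbb P\left(|\widehat r_{k,\theta}(z)-r_\theta(z)|>C\Big[\phi^{-1}(k/n)^\alpha+\sqrt{n^\gamma/k}\Big]\right)=O(n^{-A}).
$$

*In particular, (1.1) holds for every $0<d\le1$.*

### 3.2. Commentary on the hypotheses

Assumptions (B2), (B3), (B4) and (B5) come respectively from (A4), (A5), (A6)–(A7) and (H3) of [12]. Our lower bound on $k$ follows from the condition $n^\gamma\log n/k\to0$ imposed there.

Assumption (A1) of [12] asks for a continuous Lipschitz kernel supported on $[0,1]$ and bounded below there by a positive constant. These requirements conflict at 1. One may keep continuity, so that $L(1)=0$ and (N2) is automatic. Alternatively, one may keep the lower bound and allow a jump. Since (H1) of [12] makes $L$ strictly decreasing on $[0,1]$, (B1) covers both readings. It also covers the Epanechnikov kernel used in that paper.

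Conditions (B5), (N1) and (N2) all hold with $\phi(t)=t$ if $\langle\theta,Z\rangle$ has a density that is positive and continuous at $\langle\theta,z\rangle$.

We do not need the following hypotheses of [12]:

- $L\in C^1[0,1]$, with $L'<0$;
- continuity and strict monotonicity of $G$ near zero, apart from what (N2) requires;
- the joint bound $\mathbb P(D_i\le t,D_j\le t)=O(G(t)^2)$ for $i\neq j$;
- bounds on higher conditional moments of $W$ and on mixed conditional moments of the responses and their inverses;
- a polynomial remainder in $G/\phi\to\mathcal L$;
- the range $(n^{\gamma+\varepsilon_2}\log n)^{1/d}\le k\le n(\log n)^{-(1+\varepsilon_1)/d}$, for some $\varepsilon_1,\varepsilon_2>0$.

Restoring them does not remove any of our restrictions.

**Proposition 3.2.** *In each case below, there is a model satisfying (B1)–(B5), all the hypotheses just listed, $k/n\to0$ and $n^\gamma\log n/k\to0$, for which (1.1) is false:*

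*(a) $d>1$ is arbitrary, and (N1) and (N2) hold;*

*(b) $d=1$, and (N2) holds but (N1) does not;*

*(c) $d=1$, and (N1) holds but (N2) does not.*

## 4. Technical tools

Write $X_i=(D_i,W_i)$. The proof of Theorem 3.1 uses only the following lemma.

**Lemma 4.1.** *Assume (B2), and fix $\varepsilon,A,B>0$. Let $\kappa\ge1$, and let $f:[0,\infty)\times\mathbb R\to[-1,1]$ satisfy $\operatorname{Lip}(f)\le n^B$ and $n\mathbb E|f(X_1)|\le\kappa$. Then*

$$
\mathbb P\left(\Big|\sum_{i=1}^nf(X_i)-n\mathbb Ef(X_1)\Big|>n^\varepsilon\sqrt\kappa\right)\le Cn^{-A},
$$

*where $C$ does not depend on $n$, $\kappa$ or $f$.*

## 5. Proofs

The positive constants $c,C$ do not depend on $n$ and may differ between occurrences.

**Proof of Lemma 4.1.** Let $\theta_q$ be the projection of $\theta$ on the span of $e_1,\dots,e_q$. Then $|\langle\theta_q,z-Z_i\rangle|$ is a $\|\theta\|$-Lipschitz function of $(Z_i^1,\dots,Z_i^q)$ and tends to $D_i$. By (B2) and bounded convergence,

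$$
|\operatorname{Cov}(f_1(X_i,i\in I),f_2(X_j,j\in J))|\le C\operatorname{Lip}(f_1)\operatorname{Lip}(f_2)\sum_{i\in I}\sum_{j\in J}e^{-a|i-j|} \tag{5.1}
$$

for disjoint finite $I,J$ and bounded Lipschitz $f_1,f_2$.

Put $Y_i=(f(X_i)-\mathbb Ef(X_1))/2$, so that $\mathbb EY_i=0$, $|Y_i|\le1$ and $\mathbb E|Y_i|\le\kappa/n$. Fix an integer $p\ge A/\varepsilon$. Let $m=\lceil n^{\varepsilon/2}\rceil$, and let $I$ be a residue class modulo $m$ in $\{1,\dots,n\}$.

Expand $\mathbb E(\sum_{i\in I}Y_i)^{2p}$ into at most $n^{2p}$ terms $\mathbb E(Y_{i_1}^{p_1}\cdots Y_{i_s}^{p_s})$, with distinct indices and positive exponents of sum $2p$. The indices are at least $m$ apart, and every partial product has Lipschitz constant at most $2pn^B$. Splitting off one factor at a time by (5.1) gives

$$
\Big|\mathbb E\prod_{j=1}^sY_{i_j}^{p_j}-\prod_{j=1}^s\mathbb EY_{i_j}^{p_j}\Big|\le Cn^{2B}e^{-am}.
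$$

The product of expectations vanishes if some $p_j=1$. Otherwise $s\le p$, and its absolute value is at most $(\kappa/n)^s$. For each $s\le p$ there are at most $p^{2p}n^s$ terms. Hence

$$
\mathbb E\Big(\sum_{i\in I}Y_i\Big)^{2p}\le p^{2p}\sum_{s=1}^p\kappa^s+Cn^{2p+2B}e^{-am}\le C\kappa^p.
$$

The triangle inequality over the $m$ classes yields $\|\sum_{i\le n}Y_i\|_{2p}\le Cm\sqrt\kappa$. By Markov's inequality, the probability in the lemma is at most $C(m/n^\varepsilon)^{2p}\le Cn^{-A}$. □

**Proof of Theorem 3.1.** Take $n$ large, and set

$$
h=\phi^{-1}(k/n),\qquad b=\log n,\qquad x=n^{\gamma/3}\sqrt k.
$$

Then $b^2x/k=o(\sqrt{n^\gamma/k})$. In particular, $b^2x=o(k)$.

By (B5), $\zeta_0(\mu)=\lim_{t\downarrow0}G(\mu t)/G(t)$ is nondecreasing and multiplicative. Thus $\zeta_0(\mu)=\mu^\tau$, with $\tau>0$ by (N1), and

$$
nG(\mu h)/k\to\mathcal L\mu^\tau\qquad(\mu>0). \tag{5.2}
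$$

For small $t$ we have $G(t/2)\le2^{-\tau/2}G(t)$, and iteration gives $G(t)\le Ct^{\tau/2}$. Since $G(h)\ge c/n$, it follows that $h\ge cn^{-2/\tau}$.

*Step 1: A grid of radii.* Fix an integer $M\ge2$ with $\mathcal L(2/M)^\tau<1<\mathcal LM^\tau$. Take $\nu=1$ if $L(1)=0$, and $\nu=\lceil1/\beta\rceil$ otherwise. Put

$$
\delta=\frac{h}{Mn^\nu},\qquad \mathcal T=\{\delta,2\delta,\dots,2Mh\}.
$$

For $t\in\mathcal T$, let $\rho_t$ equal 1 on $[0,t]$, vanish on $[t+\delta,\infty)$, and be affine in between. Define

$$
K_t(u)=L(\min(u/t,1))\,\rho_t(u),\qquad v(w)=\frac{w}{\max(w^2,b^{-2})}.
$$

The function $v$ is bounded by $b$, is $b^2$-Lipschitz, and equals $1/w$ when $|w|\ge1/b$.

Consider the $O(n^\nu)$ functions

$$
f(u,w)=\rho_t(u),\quad v(w)K_t(u),\quad v(w)^2K_t(u)\qquad(t\in\mathcal T).
$$

They are bounded by $Cb^2$. Their Lipschitz constants are at most $Cb^3/\delta$, hence at most a fixed power of $n$. They vanish for $u>3Mh$, and $nG(3Mh)\le Ck$.

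Apply Lemma 4.1 to each $f/(Cb^2)$, with $\kappa=Ck$ and $\varepsilon=\gamma/4$. Also, (B4) gives $\mathbb P(|W|^{-1}>b)\le Ce^{-b^2}$. By a union bound, outside an event of probability $O(n^{-A})$ for every $A$,

$$
\max_{i\le n}|W_i|^{-1}\le b,\qquad\Big|\sum_{i=1}^nf(X_i)-n\mathbb Ef(X_1)\Big|\le x\quad\text{for all these }f. \tag{5.3}
$$

Fix a sample satisfying (5.3). The rest of the proof is deterministic.

*Step 2: Locating the radius.* Let $N(t)=\#\{i\le n:D_i\le t\}$. Since $\rho_{t-\delta}\le\mathbf 1_{[0,t]}\le\rho_t$, (5.3) gives

$$
nG(t-\delta)-x\le N(t)\le nG(t+\delta)+x\qquad(t\in\mathcal T,\ t\ge2\delta). \tag{5.4}
$$

By (5.2) and the choice of $M$, we get $N(h/M)<k<N(2Mh)$. Therefore $h/M<T\le2Mh$.

From now on, $t\ge h/M$ is the grid point with $t<T\le t+\delta$. By (5.4) and (N2),

$$
L(1)\,[N(t+\delta)-N(t)]\le L(1)\,[nG(t+2\delta)-nG(t-\delta)+2x]\le Cx, \tag{5.5}
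$$

because either $L(1)=0$ or $n\delta^\beta\le1$.

*Step 3: Rounding the radius.* For all $u\ge0$,

$$
|L(u/T)-K_t(u)|\le C/n+L(1)\mathbf 1_{\{t<u\le t+\delta\}}. \tag{5.6}
$$

For $u\le t$, this follows from $|u/T-u/t|\le\delta/t\le1/n$. For $t<u\le t+\delta$, both values lie in $[0,L(1)+C/n]$. For larger $u$, both vanish.

For $s\in\mathcal T$ and $l=1,2$, define the deterministic quantities $\bar S_l(s)=n\mathbb E[W^{-l}K_s(D)]$. Replacing $W^{-l}$ by $v(W)^l$ changes them by at most

$$
Cn\,\mathbb E\big[|W|^{-l}\mathbf 1_{\{|W|^{-1}>b\}}\big]\le Cne^{-b^2/2}=o(1),
$$

by the Cauchy–Schwarz inequality and (B4). Summing (5.6) over the sample, and using (5.3) and (5.5), we obtain

$$
|S_l-\bar S_l(t)|\le Cb^2x\qquad(l=1,2). \tag{5.7}
$$

*Step 4: Conclusion.* For every $s\in\mathcal T$, (2.1) and (B3) give

$$
|\bar S_1(s)-r_\theta(z)\bar S_2(s)|=n\big|\mathbb E[(r_\theta(Z)-r_\theta(z))W^{-2}K_s(D)]\big|\le Ch^\alpha\bar S_2(s).
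$$

By Jensen's inequality, $\mathbb E(W^{-2}\mid Z)\ge1/\mathbb E(W^2\mid Z)\ge c$ on $\{D\le t_0\}$. Moreover, $L\ge c$ on $[0,1/2]$. Hence

$$
\bar S_2(t)\ge cnG\big(h/(2M)\big)\ge ck.
$$

Since $b^2x=o(k)$, (5.7) implies $S_2\ge\bar S_2(t)/2>0$. Consequently,

$$
|\widehat r_{k,\theta}(z)-r_\theta(z)|=\frac{|S_1-r_\theta(z)S_2|}{S_2}\le C\,\frac{h^\alpha\bar S_2(t)+b^2x}{\bar S_2(t)}\le C\Big(h^\alpha+\sqrt{n^\gamma/k}\Big).\qquad\square
$$

**Proof of Proposition 3.2.** Take $H=\mathbb R$, $\theta=1$, $z=0$ and $Z_i\ge0$, so that $D_i=Z_i$. In every example, $1\le|W_i|\le2$, $G$ is continuous and strictly increasing near zero, and $\phi$ is a constant multiple of $G$. The moment and remainder conditions therefore hold. The conditions on $k$ follow by substitution. The function (2.1) also equals $\mathbb E(W\mid Z)$ in each example, so the choice of target is immaterial.

In (a) and (b), the pairs are independent and $L(u)=1-u$ on $[0,1]$. The same lower bounds hold for $L(u)=2-u$.

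*(a) The exponent $d$.* Let $Z$ be uniform on $[0,1]$, and let $W$ be an independent fair sign. Then $r_\theta=0$. Choose

$$
\phi=G,\qquad\alpha=d,\qquad k=\lfloor n^{1-1/(2d)}\rfloor,\qquad0<\gamma<\tfrac12\min(1,d-1).
$$

Both terms in (1.1) are $o(k^{-1/2})$.

Given the covariates, the estimator is a convex combination of at most $k$ independent signs. Its conditional variance $\sigma^2$ is at least $1/k$, and its conditional fourth moment is at most $3\sigma^4$. The Cauchy–Schwarz inequality gives $\frac34\sigma^2\le(3\sigma^4\pi)^{1/2}$, where $\pi$ is the conditional probability that $|\widehat r_{k,\theta}(0)|\ge\sigma/2$. Thus $|\widehat r_{k,\theta}(0)|\ge1/(2\sqrt k)$ with probability at least $3/16$, contradicting (1.1).

*(b) Slow variation.* Let $G(t)=(\log(1/t))^{-4}$ on $(0,1/e]$, and let $W=1+Z$. Then $r_\theta(u)=1+u$ and $\alpha=1$. Take $\phi=256\,G$, $\gamma=1/2$ and $k=\lfloor n/\log^2n\rfloor$. With $s=(n/k)^{1/4}\sim\sqrt{\log n}$, we have

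$$
\phi^{-1}(k/n)=e^{-4s},\qquad nG(ce^{-js})/k\to j^{-4}\quad(c,j>0).
$$

By Chebyshev's inequality, with probability tending to one, $T>2e^{-2s}$ and at least $k/25$ observations lie in $[e^{-3s},e^{-2s}]$. On that event,

$$
\widehat r_{k,\theta}(0)-1=\frac{\sum_iZ_iW_i^{-2}L(Z_i/T)}{\sum_iW_i^{-2}L(Z_i/T)}\ge ce^{-3s}.
$$

Both terms in (1.1) are $o(e^{-3s})$, so (1.1) fails.

*(c) A kernel with a jump.* Take $L(u)=2-u$ on $[0,1]$, $k=\lfloor n^{3/4}\rfloor$, $\gamma=1/2$ and $\alpha=1$. For $q\ge1$, put

$$
n_q=16^q,\qquad u_q=2^{-q},\qquad w_q=\frac{u_q}{4q},\qquad I_q=[u_q-w_q,u_q+w_q].
$$

These intervals are disjoint. Let $Q$ be the increasing homeomorphism of $[0,1]$ that fixes each $u_q$, has slope $e^{-n_q}$ on $I_q$, and is affine on the gaps. Then $Q(u)/u\to1$ as $u\downarrow0$.

Let the $U_i$ be uniform on $[0,1]$, and let the $W_i$ and $\eta$ be fair signs, all independent. Set $Z_i=Q(U_i')$, where

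$$
U_i'=\begin{cases}u_q+\eta|U_i-u_q|,&\text{if }W_i=1\text{ and }U_i\in I_q\text{ for some }q\text{ with }n_q\ge i,\\U_i,&\text{otherwise.}\end{cases}
$$

Each $U_i'$ is uniform and independent of $W_i$. The pairs $(Z_i,W_i)$ are thus identically distributed, with $r_\theta=0$ and $G=Q^{-1}$. Taking $\phi=G$ gives $\zeta_0(\mu)=\mu$. Given $\eta$, the pairs are independent and $U_i'$ has density at most 2. Hence $\mathbb P(D_i\le t,D_j\le t)\le4G(t)^2$ for $i\ne j$.

To check (B2), let $Z_i^\pm$ be the value of $Z_i$ when $\eta=\pm1$. Then $0\le Z_i^+-Z_i^-\le e^{-i}$. Put $c_i=\frac12\mathbb E(Z_i^+-Z_i^-)$. For $i\ne j$,

$$
\lambda_{i,j}=\operatorname{Cov}(Z_i,Z_j)=c_ic_j\le e^{-i-j}.
$$

In particular, even the sum of $\lambda_{i,j}$ over all pairs with $|i-j|\ge s$ is $O(e^{-s})$, as (A4) of [12] requires. A bounded Lipschitz function $f$ of the pairs indexed by $I$ satisfies

$$
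\mathbb E(f\mid\eta)=\mathbb Ef+\eta a_f,\qquad|a_f|\le\operatorname{Lip}(f)\sum_{i\in I}c_i.
$$

For functions of disjoint blocks, conditional independence gives $\operatorname{Cov}(f_1,f_2)=a_{f_1}a_{f_2}$. This proves quasi-association.

Now condition on $\eta=-1$, take $n=n_q$, and let $q\to\infty$. Then $k=nu_q$ and $nw_q=k/(4q)\gg\sqrt n$. Write $g(u)=\sum_j(w_j-|u-u_j|)_+$. On $[0,u_q]$ the same rule defines $U_i'$ for all $i\le n$. Its distribution function there is $u+g(u)$ given $W_i=1$, and $u$ given $W_i=-1$.

The empirical distribution function of $n$ independent, identically distributed variables is uniformly within $O_{\mathbb P}(n^{-1/2})$ of its mean [23]. Applying this to the points of each sign gives, uniformly for $u\le u_q$,

$$
\#\{i\le n:U_i'\le u\}=nu+\tfrac n2g(u)+O_{\mathbb P}(\sqrt n),
$$

$$
F(u):=\sum_{i\le n}W_i\mathbf 1_{\{U_i'\le u\}}=\tfrac n2g(u)+O_{\mathbb P}(\sqrt n).
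$$

The main term of the count is $k-nw_q/4$ at $u_q-w_q/2$, and $k+nw_q/2$ at $u_q$. With probability tending to one, $G(T)$ therefore lies between these two points, so $g(G(T))\ge w_q/2$. Since $g\ge0$,

$$
S_1=F(G(T))+\int_0^1F(G(yT))\,dy\ge\frac{k}{16q}-O_{\mathbb P}(\sqrt n).
$$

Also, $0<S_2\le2k$ almost surely. Thus $\widehat r_{k,\theta}(0)\ge c/\log n$ with conditional probability tending to one along $n=n_q$. Since $\mathbb P(\eta=-1)=1/2$, this contradicts the polynomial rate in (1.1). □

## 6. Discussion

### 6.1. Methodological takeaways

The factor $n^\gamma$ in (1.1) leaves room to split the sample into widely spaced classes and add their contributions by the triangle inequality. Covariances between nearby observations never have to be estimated, and a fixed even moment replaces the exponential inequalities.

The radius only has to be located within a constant factor. The numerator and denominator are compared with their means at the same grid point, and the ratio of those means is within $O(h^\alpha)$ of the target at every grid point. This removes the preliminary fixed-bandwidth theorem, the bracketing lemma with its three conditions, and the asymptotics of kernel moments.

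### 6.2. Limitations

As in [12, Theorem 3.4], the point $z$ and the index $\theta$ are fixed, so an estimated index is not covered. Proposition 3.2 shows that (N1) and (N2) cannot be deleted, but we do not claim that they are the weakest possible replacements. Example (c) is identically distributed but not stationary, which [12] permits. We have not determined whether stationarity would make (N2) unnecessary.

## 7. Conclusions

Under (B1)–(B5), (N1) and (N2), with $n^\gamma\le k=o(n)$, the rate stated by Alshahrani and Bouabsa holds for $0<d\le1$, even without its logarithmic factor. The proof needs one moment estimate and one rounding step. The statement is false in general for $d>1$, or if either added condition is dropped.
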